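# How Diverse Is a Stable Corpus? Sharp Bounds for Competitive Search with Coverage-Based Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinman et al. showed that a coverage-based ranking function, UIR-xQuAD, gives strategic publishers a unique equilibrium. In their simulations, its documents were almost always distinct. We ask how many *substantially* different documents this equilibrium contains, in their model of quadratic similarity and coverage utility. Suppose the smallest ball containing the query aspects has radius $R$, and the aspects have variance at least $\tau R^2$. We prove that, for every $M$, some $M$ documents represent the entire corpus with mean squared error $O_\tau(R^2/M)$. The bound does not depend on the number of publishers, the number of aspects, or the embedding dimension. The rate is optimal for $\tau\le 1/4$, and the variance assumption cannot be dropped. When the aspects lie in the interior of the embedding space, the bound also holds for every duplicate-free equilibrium of every continuous single-peaked score function.

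## 1 Introduction

Publishers who compete for rank edit their documents, so a ranking function shapes the corpus that it ranks [1]. Ranking by relevance alone encourages imitation [2], and diversifying the results has been proposed as a remedy [3].

Reinman, Madmon, Tennenholtz and Kurland [4] showed that diversification can destroy equilibrium, and they restored it with *utility-induced ranking* (UIR). Their coverage-based instance, UIR-xQuAD, has a unique equilibrium. They proved that this equilibrium contains two different documents when there are two aspects of unequal probability. They also reported that all documents were distinct in 99% of their sampled games. Numerical measures of diversity were left open.

Distinct documents may be nearly identical. We therefore ask *how many representatives are needed to summarize the equilibrium corpus*. With many publishers, many aspects and a high-dimensional embedding, one might expect that many are needed.

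We show that this expectation fails. If the aspect variance is at least a fixed fraction of $R^2$, then $O(1/\varepsilon^2)$ representatives achieve root mean squared error $\varepsilon R$, however large the game is. In this sense the corpus compresses as well as a set of points in the plane. We give a matching lower bound, locate the corpus when there are finitely many aspects, and extend the bounds to other score functions. Table 1 lists the results.

**Table 1.** Summary of results. Here $\mathrm{div}_M$ is the least mean squared error achievable with $M$ representatives.

| Ranking function | Aspects | Conclusion | Result |
|---|---|---|---|
| UIR-xQuAD | Variance $\ge\tau R^2$ | $\mathrm{div}_M=O_\tau(R^2/M)$ | Theorem 1 |
| UIR-xQuAD | Variance $\ge R^2/4$ | $\mathrm{div}_M\ge R^2/(33M)$ is possible | Theorem 2 |
| UIR-xQuAD | Finitely many, probabilities $\ge p$ | Total squared distance from a line $\le 2R^2\log(1/p)$ | Theorem 3 |
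| Single-peaked score | In the open cube | A duplicate-free equilibrium is the UIR-xQuAD corpus | Theorem 4 |

**Paper organization.** Section 2 discusses earlier work, and Section 3 sets up the game. Section 4 bounds the diversity of its equilibrium. Section 5 treats other ranking functions, and Section 6 concludes. Appendix A contains the remaining proofs.

## 2 Related Work

The closest work is [4], whose model and equilibrium we use. It proves complete herding for symmetric aspect distributions, under both xQuAD [5] and UIR-xQuAD. Our bounds require no symmetry. Specialization among competing creators is studied in [6, 7], and position games with many players in [8]. Peng et al. [9] study the diversity of long lists that a planner chooses for coverage. In our setting, each document is chosen by its publisher.

In dimension one, the equilibrium recursion turns out to be the transformation that Akaike [10] used to explain the zigzag of steepest descent. He proved that it converges to a two-cycle. Pronzato, Wynn and Zhigljavsky [11] extended this to arbitrary measures on an interval. Our Lemma 1 is a multivariate form of estimates from that literature; see [12, Lemma 2.1] and the work of Forsythe and Zhuk credited there. On the line, those estimates make the two-step increments summable. In higher dimensions they give only square summability, so Theorem 1 needs a different argument.

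The recursion is also a vector-valued Lawson iteration with exponent two (see [13]). It belongs to the multiplicative algorithms of optimal design, whose monotonicity is studied in [14] and which have been applied to enclosing balls [15]. Zhao [16] proves $O(1/t)$ convergence of the objective for such algorithms under an additional convexity condition. Our recursion need not approach the optimum, since it can cycle. We know of no earlier bound on the geometry of the whole orbit that is uniform in the dimension and the support.

Theorem 3 uses two familiar devices: telescoping log-weights against an optimal distribution [17], and bounding an expectation by quadratic interpolation [18].

## 3 The Publisher Game

**Aspects and documents.** Documents and aspects are points of $[0,1]^k$, with similarity
$$\mathrm{sim}(z,a)=1-\|z-a\|^2/k.$$
The aspect distribution $\mu$ is a Borel probability measure whose support $K$ has at least two points. The smallest ball containing $K$ has center $c$ and radius $R$.

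**Ranking and utilities.** Each of $n$ publishers chooses a document. The ranker repeatedly appends the unranked document of highest score, breaking ties in favor of the lowest publisher index. Scores may depend on the documents already ranked. For a ranked list $y_1,\dots,y_n$, put
$$w_j(a)=\prod_{l<j}\bigl(1-\mathrm{sim}(y_l,a)\bigr),\qquad U_j(z)=\mathbb E_\mu[\mathrm{sim}(z,a)\,w_j(a)].$$
The publisher at position $j$ earns the *coverage utility* $U_j(y_j)$. We call $\mathbb E_\mu w_{j+1}$ the *uncovered mass* of $y_1,\dots,y_j$. UIR-xQuAD uses $U_j$ as its score at step $j$. By an equilibrium we mean a pure Nash equilibrium.

**Definition 1 (Diversity).** For an integer $M\ge1$,
$$\mathrm{div}_M(y_1,\dots,y_n)=\min_{Z\subset\mathbb R^k,\ |Z|\le M}\ \frac1n\sum_{j=1}^n\mathrm{dist}(y_j,Z)^2 .$$

Thus $\mathrm{div}_1$ is the variance of the corpus. For comparison, $n$ equidistant documents with circumradius $R$ have $\mathrm{div}_M=R^2(n-M)/(n-1)$ for $M\le n$.

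### 3.1 The Equilibrium Recursion

Let $\mu_1=\mu$, write $\mathbb E_j$ for expectation under $\mu_j$, and define
$$x_j=\mathbb E_j a,\qquad V_j=\mathbb E_j\|a-x_j\|^2,\qquad r_j(a)=\frac{\|a-x_j\|^2}{V_j},\qquad \mu_{j+1}=r_j\,\mu_j. \tag{1}$$
This recursion commutes with translation and scaling, so we may rescale freely when studying it. We also write $\Delta_j=V_{j+1}-V_j$, $d_j=x_{j+1}-x_j$, and
$$g_j=\langle a-x_j,a-x_{j+1}\rangle-V_j,\qquad W_j=\|a-x_j\|^2\|d_j\|^2-\langle a-x_j,d_j\rangle^2\ge0 .$$
Constants in $O(\cdot)$ depend only on $\tau$.

**Lemma 1.** *(a) We have*
$$V_jV_{j+1}r_jr_{j+1}=(V_j+g_j)^2+W_j,\qquad \mathbb E_j[g_j^2+W_j]=V_j\Delta_j.$$
*In particular, $V_j$ is positive and nondecreasing, so (1) is always defined. Also $V_j\le R^2-\|x_j-c\|^2$.*

*(b) If $R=1$ and $V_1\ge\tau$, then $\|x_{j+2}-x_j\|^2=O(\Delta_j)$ and $\bigl|\|d_{j+1}\|^2-\|d_j\|^2\bigr|=O(\Delta_j)$.*

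The proof is a moment calculation, given in Appendix A.1. The next statement is the equilibrium of [4, Theorem 2 and Lemma 4] in explicit form.

**Proposition 1.** *The unique equilibrium of the UIR-xQuAD game is $(x_1,\dots,x_n)$.*

*Proof.* After the list $x_1,\dots,x_{j-1}$, the score $U_j$ is a positive multiple of $\mathbb E_j\,\mathrm{sim}(\cdot,a)$. Its unique maximizer is $x_j$. Hence, if publishers $1,\dots,j-1$ play $x_1,\dots,x_{j-1}$, they take the first $j-1$ positions whatever the others do. Publisher $j$ then earns $U_j(x_j)$ by playing $x_j$. Any other document $z$ earns at most $U_j(z)<U_j(x_j)$. The claim follows by induction. ∎

## 4 Diversity of the Equilibrium Corpus

### 4.1 An Upper Bound in Every Dimension

**Theorem 1.** *For every $\tau\in(0,1]$ there is a constant $C_\tau$ with the following property. In any dimension, if the aspect distribution has variance $V_1\ge\tau R^2$, then for all $n$ and $M$,*
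$$\mathrm{div}_M(x_1,\dots,x_n)\le \frac{C_\tau R^2}{M}.$$
*The representatives can be chosen from the corpus.*

In this subsection we normalize $c=0$ and $R=1$. Lemma 1 bounds $\sum_j\|x_{j+2}-x_j\|^2$, but this still permits a slow drift through arbitrarily many distant documents. We will show that, while $V_j$ stays nearly constant, the corpus stays close to two documents on average.

**Definition 2 (Block).** A *$\delta$-block* is an interval of positions $i,\dots,i+2N$ with $V_{i+2N}-V_i\le\delta$. For $1\le t\le N$, its *pair $t$* consists of the documents at positions $j(t)=i+2t-2$ and $j(t)+1$.

Write pair $t$ as $z_t\pm v_t$, where $v_t=d_{j(t)}/2$, and set
$$D(s,t)^2=\|z_s-z_t\|^2+\min_\pm\|v_s\pm v_t\|^2 .$$
Then $D$ satisfies the triangle inequality. Each document of pair $t$ is within $\sqrt2\,D(s,t)$ of a document of pair $s$. By Lemma 1(b),
$$D(t,t+1)^2=O(\delta),\qquad \bigl|\|v_t\|^2-\|v_s\|^2\bigr|=O(\delta). \tag{2}$$

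The main step shows that a coarse bound on the spread of the pairs implies a sharp one.

**Lemma 2.** *There is $\eta\in(0,1)$, depending only on $\tau$, such that the following holds in every $\delta$-block with $\delta\le\eta^4$. Suppose pairs $s_0,\dots,m$ are within distance $\eta^2$ of one another. Then, for every $s\in[s_0,m]$, the average of $D(s,t)^2$ over $t\in[s,m]$ is $O(\delta)$.*

The idea is that the aspects which determine pair $s$ would gain too much weight if later pairs drifted away. This can be offset only if the later pairs oscillate along the directions of those aspects. A maximum principle for the covariance of the midpoints rules out such an offset. The proof is in Appendix A.2.

Induction over scales now removes the coarse assumption.

**Lemma 3.** *There are $B,\delta_0>0$, depending only on $\tau$, such that the following holds in every $\delta$-block with $\delta\le\delta_0$. If $T$ is a power of two, $s+3T\le N$ and $s\le s'\le s+T$, then $D(s,s')\le B\sqrt\delta$.*

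*Proof.* Let $A\delta$ bound both $D(t,t+1)^2$ and the average in Lemma 2. Put $B=2\sqrt{3A}$, and choose $\delta_0\le\eta^4$ with $3B\sqrt{\delta_0}\le\eta^2$. The case $T=1$ is immediate.

Assume the claim for $T$, let $s+6T\le N$, and put $m=s+3T$. Any two indices in $[s,m]$ are joined by at most three hops of length at most $T$. The hypothesis applies to each hop, because $m+3T\le N$. These pairs are therefore within distance $\eta^2$ of one another, and Lemma 2 applies.

For any $s'\in[s,s+2T]$, the tail $[s+2T,m]$ makes up at least a third of $[s',m]$. The root mean square of $D(s',t)$ over this tail is thus at most $\sqrt{3A\delta}$. The same holds for $s$, so the triangle inequality gives $D(s,s')\le B\sqrt\delta$. ∎

*Proof of Theorem 1.* Consider a $\delta$-block with $\delta\le\delta_0$, and walk from pair $1$ to pair $t$ as follows. From an index $s<t$ with $N-s\ge3$, move to $\min(t,s+T)$, where $T$ is the largest power of two not exceeding $(N-s)/3$. Each full move multiplies $N-s$ by at most $5/6$. Once $N-s\le2$, use single steps. Lemma 3 and (2) give
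$$D(1,t)=O(\sqrt\delta)\Bigl(1+\log\frac{N}{N-t+1}\Bigr).$$
Since $\int_0^1(1-\log y)^2\,dy=5$, the average of $D(1,t)^2$ over the block is $O(\delta)$.

Now let $M\ge4$ and $\delta=1/\lfloor M/4\rfloor$, and suppose $\delta\le\delta_0$. Group the positions $1,\dots,n$ by the value of $\lceil V_j/\delta\rceil$. By Lemma 1(a), there are at most $\lfloor M/4\rfloor$ groups, and each is an interval. Each group is a $\delta$-block, after dropping its last position if its length is even.

Take the first two and the last two documents of every group as representatives. Their number is at most $M$, and the mean squared error is $O(\delta)=O(1/M)$. The remaining values of $M$ are bounded in terms of $\tau$, and we cover them by enlarging $C_\tau$. ∎

**Corollary 1.** *For every aspect distribution, the sequence $x_1,x_2,\dots$ has at most two accumulation points.*

*Proof.* Take $\tau=V_1/R^2$ and any $\delta\in(0,\delta_0]$. Since $V_j$ converges, some position $i$ starts arbitrarily long $\delta$-blocks. By Lemma 3, every later document is within $O(\sqrt\delta)$ of $x_i$ or $x_{i+1}$. Let $\delta\to0$. ∎

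### 4.2 Tightness

The rate $1/M$ is attained by a corpus that follows a discrete Wiener spiral, the classical curve with orthogonal increments.

**Theorem 2.** *For every $M$ there are a finitely supported aspect distribution with $V_1\ge R^2/4$ and a number of publishers $n$ such that $\mathrm{div}_M(x_1,\dots,x_n)\ge R^2/(33M)$.*

*Proof.* Let $q=2M$, and take orthonormal vectors $f_1,\dots,f_{q-1},e_0,\dots,e_{q-1}$. For $0\le i<q$, put $y_i=(f_1+\dots+f_i)/\sqrt q$. Give probability $p_i/2$ to each of the two aspects
$$y_i\pm\sqrt{1+2i/q}\;e_i .$$
For any choice of the $p_i$ we have $R\le2$ and $V_1\ge1$. The instance can be rescaled into the cube.

Recursion (1) preserves this form. Under current weights $p_i$, the document is $x=\sum_i p_iy_i$. Before normalization, $p_i$ is multiplied by
$$m_i=1+2i/q+\|y_i-x\|^2\in[1,4].$$
Moreover,
$$m_i-m_{i-1}=\frac{3-2\sum_{l\ge i}p_l}{q}\in\Bigl[\frac1q,\frac3q\Bigr].$$
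Hence $\ell_i=\log(p_i/p_{i-1})$ increases at every step by an amount in $[1/(4q),\,3/q]$.

Fix an integer $T$. Map each initial vector $\ell\in\mathbb R^{q-1}$ to the vector whose $i$th entry is minus the total increase of $\ell_i$ before position $iT$. This map is continuous and bounded, so it has a fixed point by Brouwer's theorem. With that initial vector, $\ell_i=0$ at position $iT$ for every $i\ge1$.

Consider a position $j\in[iT+\sqrt T,\,(i+1)T-\sqrt T]$. There $\ell_l\ge\sqrt T/(4q)$ for $l\le i$, and $\ell_l\le-\sqrt T/(4q)$ for $l>i$. Thus $x_j\to y_i$ uniformly over these positions as $T\to\infty$. With $n=qT$, it follows that
$$\mathrm{div}_M(x_1,\dots,x_n)\to\mathrm{div}_M(y_0,\dots,y_{q-1}).$$

Distinct points $y_i$ have squared distance at least $1/q$. A cluster of $b$ of them therefore has total squared error at least $\frac1b\binom b2\frac1q=\frac{b-1}{2q}$. Summing over at most $M$ clusters and dividing by $q$, the limit is at least
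$$\frac{q-M}{2q^2}=\frac1{8M}\ge\frac{R^2}{32M}.$$
Any sufficiently large $T$ proves the claim. ∎

The variance assumption in Theorem 1 is also necessary.

**Observation 1.** *For every $n\ge2$ and $\varepsilon>0$, some distribution on orthonormal aspects $e_1,\dots,e_n$ has $\|x_j-e_j\|<\varepsilon$ for all $j\le n$.*

*Proof.* For two aspects, (1) swaps the two probabilities. So $(1-p,p)$ works for small $p$.

Given a solution $\mu'$ on $e_2,\dots,e_n$, give $e_1$ probability $1-p$ and distribute the rest according to $\mu'$. After one step, the unnormalized weight of $e_1$ is $O(p^2)$. The other weights are $(2+o(1))p$ times those of $\mu'$. Hence $x_1\to e_1$ and $\mu_2\to\mu'$ as $p\to0$. The recursion is continuous at distributions of positive variance, which completes the induction. ∎

These examples put almost all probability on one aspect. By Theorem 1, a comparably diverse corpus with large $n$ is possible only when $V_1/R^2$ is small, that is, when the query is nearly unambiguous.

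### 4.3 Finitely Many Aspects

We have not optimized $C_\tau$, and the proof makes it large. For finitely many aspects we can give explicit constants and say where the corpus lies. We use the following inequality, proved in Appendix A.3.

**Lemma 4.** *Let $t\in[-1,1]$ be a random variable with mean $0$ and variance $\theta$. Put $\kappa=(1-\theta)/(1+\theta)$. For $0\le\rho<1$,*
$$\mathbb E\log(1+\rho^2-2\rho t)\ge(1-\kappa)\log(1-\rho^2)+\kappa\log(1+\rho^2).$$

**Theorem 3.** *Suppose $K$ is finite and each aspect has probability at least $p$.*

*(a) Some line $\Lambda$ through $c$ satisfies $\sum_{j=1}^\infty\mathrm{dist}(x_j,\Lambda)^2\le2R^2\log(1/p)$.*

*(b) Suppose also that $\mathrm{diam}\,K<2R$, and put $\kappa=\frac{4R^2-(\mathrm{diam}\,K)^2}{4R^2+(\mathrm{diam}\,K)^2}$. Then*
$$\sum_{j=1}^\infty\|x_j-c\|^2\le\frac{R^2\log(1/p)}{2\kappa}.$$
*For every $n$, the uncovered mass of the equilibrium is at least $p^{1/\kappa}$ times that of $n$ copies of $c$.*

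*Proof.* Normalize $c=0$ and $R=1$. The center of a smallest enclosing ball lies in the convex hull of the enclosed points on its boundary. So there is a distribution $\nu$ with mean $0$ on the aspects of norm one.

Put $G_j=\mathbb E_\nu\log r_j$. Since $\prod_{j\le n}r_j(a)=\mu_{n+1}(a)/\mu(a)\le1/p$,
$$\sum_{j\le n}G_j\le\log(1/p). \tag{3}$$
Write $x_j=\rho u$ with $\rho\ge0$ and $\|u\|=1$. Let $\theta_j=\mathbb E_\nu\langle a,u\rangle^2$ and $\kappa_j=(1-\theta_j)/(1+\theta_j)$. Lemma 4 and $0<V_j\le1-\rho^2$ give
$$G_j\ge\kappa_j\log\frac{1+\rho^2}{V_j}\ge2\kappa_j\rho^2\ge x_j^\top(I-\mathrm{Cov}\,\nu)\,x_j. \tag{4}$$

The matrix $\mathrm{Cov}\,\nu$ has trace one, so every eigenvalue after the first is at most $1/2$. Let $\Lambda$ be spanned by a top eigenvector. The last term of (4) is then at least $\mathrm{dist}(x_j,\Lambda)^2/2$, and (3) proves (a).

For (b), the values of $\langle a,u\rangle$ lie in an interval of length $\mathrm{diam}\,K$. Hence $\theta_j\le(\mathrm{diam}\,K)^2/4$ and $\kappa_j\ge\kappa$. Now (3) and (4) give the distance bound, and also $\prod_{j\le n}V_j\ge p^{1/\kappa}$. In the original units, the equilibrium leaves uncovered mass
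$$\prod_{j\le n}(V_j/k)\ge p^{1/\kappa}(R^2/k)^n.$$
The $n$ copies of $c$ leave at most $(R^2/k)^n$. ∎

In case (b), publishers herd on a document that does not depend on the aspect probabilities. Both uncovered masses in the comparison decay exponentially in $n$, so we do not claim a large additive loss of welfare. The comparison shows that distinct documents improve on a herd by at most a factor independent of $n$. One document per aspect would leave no uncovered mass.

**Example 1.** Take three equidistant aspects with probabilities $\frac12,\frac14,\frac14$. Measure position along the axis of symmetry, from $c$ and in units of $R$. Recursion (1) becomes $t\mapsto t^2/(1-t)$, starting from $-1/4$. All documents are distinct, but their distances from $c$ are
$$R/4,\quad R/20,\quad R/380,\quad R/144020,\quad\dots$$

## 5 Other Ranking Functions

We now keep the coverage utility and let the ranker choose a different score.

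**Definition 3 (Single-peaked score).** A score is *single-peaked* if, after every list with positive uncovered mass, it is continuous in the candidate document and has exactly one local maximizer in the cube. We call this maximizer the *peak*.

UIR-xQuAD is single-peaked. So is xQuAD, whose score is $\lambda U_1+(1-\lambda)U_j$ with $\lambda\in(0,1)$.

**Lemma 5.** *Let $K\subset(0,1)^k$, and let $y_1,\dots,y_n$ be an equilibrium under a single-peaked score, listed in rank order. Suppose $\mathbb E_\mu w_j>0$.*

*(a) If $j<n$, then $y_j$ is the peak at step $j$.*

*(b) If $y_j$ is not repeated lower in the list, then $y_j$ maximizes $U_j$.*

The proof shows that a document away from the peak is either improved by its owner or overtaken by a rival. It appears in Appendix A.4.

**Theorem 4.** *Let $K\subset(0,1)^k$.*

*(a) Under any single-peaked score, an equilibrium with pairwise distinct documents equals $(x_1,\dots,x_n)$ in rank order. In particular, Theorems 1 and 3 apply to it under their assumptions on $\mu$.*

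*(b) Under xQuAD, every equilibrium, with or without duplicates, satisfies for all $j<n$*
$$\|y_j-x_1\|\le\frac{1-\lambda}{\lambda}\,\mathrm{diam}\,K\,\Bigl(\frac{(\mathrm{diam}\,K)^2}{k}\Bigr)^{j-1}.$$

*Proof.* (a) Suppose $y_l=x_l$ for all $l<j$. Then $\mathbb E_\mu w_j=\prod_{l<j}(V_l/k)>0$, and Lemma 5(b) gives $y_j=x_j$.

(b) The peak is the mean of $\mu$ reweighted by the positive function $\lambda+(1-\lambda)w_j$. It lies in the convex hull of $K$ and strictly inside the enclosing ball. If $y_1,\dots,y_{j-1}$ are peaks, then $w_j$ is positive near an aspect on the boundary of that ball, so $\mathbb E_\mu w_j>0$. By Lemma 5(a) and induction, every $y_j$ with $j<n$ is a peak. Thus
$$y_j-x_1=\frac{(1-\lambda)\,\mathbb E_\mu[(a-x_1)w_j]}{\lambda+(1-\lambda)\,\mathbb E_\mu w_j}.$$
It remains to use $w_j\le((\mathrm{diam}\,K)^2/k)^{j-1}$ on $K$. ∎

Here $(\mathrm{diam}\,K)^2<k$. So whenever xQuAD has an equilibrium, all its documents but the last approach the mean aspect geometrically, even without the symmetry assumed in [4].

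## 6 Conclusions and Future Work

For queries whose aspect variance is a fixed fraction of $R^2$, the UIR-xQuAD corpus has a summary whose size depends only on that fraction and on the required relative accuracy. Adding publishers, aspects or dimensions does not enlarge it. For aspects in the open cube, no other single-peaked score avoids this limit with a duplicate-free equilibrium.

Three questions remain. The first is the true dependence of $C_\tau$ on $\tau$. The second is how much diversity a general single-peaked score can sustain in equilibria that contain duplicates. The third is whether similar bounds hold for other similarity functions, since our proofs use the quadratic form throughout.

## A Omitted Proofs

### A.1 Lemma 1

Drop the index $j$, mark index $j+1$ by a prime, and put $b=a-x_j$. Under $\mu_j$,
$$\mathbb Eb=0,\qquad \mathbb E\|b\|^2=V,\qquad \mathbb E[b\|b\|^2]=Vd,\qquad \mathbb Eg=0.$$

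**Part (a).** The pairs $(b,b-d)$ and $(b,d)$ have the same Gram determinant. Hence
$$\|b\|^2\|b-d\|^2=(V+g)^2+W.$$
The left side has expectation $VV'$, so $\mathbb E[g^2+W]=V\Delta$. Finally, $V+\|x_j-c\|^2=\mathbb E\|a-c\|^2\le R^2$.

**Part (b).** Let $J=VI-\mathbb E[bb^\top]$, so that $0\preceq J\preceq VI$. Then $\mathbb E[bg]=Jd$ and $d^\top Jd=\mathbb EW\le V\Delta$. Consequently $\|Jd\|^2\le V^2\Delta$.

Multiply the identity in part (a) by $b$ and take expectations. This gives
$$VV'(d+d')=2V\,Jd+\mathbb E[b(g^2+W)].$$
The last term has norm at most $2V\Delta$. Thus $\|d+d'\|^2=O(\Delta)$ and $\langle d,d+d'\rangle=O(\Delta)$. Both claims follow, since $d+d'=x_{j+2}-x_j$ and
$$\|d'\|^2-\|d\|^2=\|d+d'\|^2-2\langle d,d+d'\rangle.\qquad∎$$

### A.2 Lemma 2

We take $\eta$ small in terms of $\tau$ and fix it at the end of Part 2. Until then, constants in $O(\cdot)$ do not depend on $\eta$, while those in $O_\eta(\cdot)$ may.

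Fix $s\in[s_0,m]$ and let $T=m-s+1$. A bar denotes an average over $t\in[s,m]$. Define
$$h=z_s-\bar z,\qquad \Sigma=\overline{(z_t-\bar z)(z_t-\bar z)^\top},\qquad Q=\overline{\|z_t-z_s\|^2}=\|h\|^2+\mathrm{tr}\,\Sigma\le\eta^4 .$$
Let $j=j(s)$, $V=(V_j+V_{j+1})/2$ and $\pi=(\mu_j+\mu_{j+1})/2$. The measure $\pi$ has mean $z_s$ and covariance
$$\Gamma=v_sv_s^\top+VP,\qquad\text{where }P\succeq0\text{ and }\mathrm{tr}\,P=1 .$$
We add a subscript $s$ to these objects when $s$ varies.

**Part 1: an inequality for each starting point.** Put
$$\xi_t(a)=\frac{\|a-z_t\|^2-\|v_s\|^2}{V}-1,\qquad \omega_t=W_{j(t)},\qquad F_t=r_{j(t)}\,r_{j(t)+1}.$$
We have $g_{j(t)}=\|a-z_t\|^2-\|v_t\|^2-V_{j(t)}$. By (2) and Lemma 1(a), uniformly on the unit ball,
$$\xi_t=g_{j(t)}/V+O(\delta),\qquad F_t=(1+\xi_t)^2+\omega_t/V^2+O(\delta). \tag{5}$$
Since $r_j\le4/\tau$, the density of $\pi$ with respect to $\mu_j$ is $O(1)$. Lemma 1(a) therefore gives
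$$\mathbb E_\pi[\xi_s^2+\omega_s]=O(\delta). \tag{6}$$
Also $\mathbb E_\pi\xi_s=0$, and
$$\xi_t=\xi_s+\frac2V\langle a-z_s,\,z_s-z_t\rangle+\frac1V\|z_s-z_t\|^2. \tag{7}$$

The product $\prod_{t=s}^mF_t$ is the density of $\mu_{j+2T}$ with respect to $\mu_j$. Hence
$$\mathbb E_\pi\prod_{t=s}^mF_t=\frac12+\frac{V_{j+2T}+\|x_{j+2T}-x_j\|^2}{2V_j}\le1+O(T\delta),$$
where the last step uses Lemma 1(b) and Cauchy–Schwarz.

Assume for now that $T\ge1/\eta$, and let $H=\bigl(\prod_tF_t\bigr)^{1/(2\eta T)}$. The exponent is at most one, so the Jensen and Bernoulli inequalities give
$$\eta\,(\mathbb E_\pi H-1)\le O(\delta). \tag{8}$$

Consider the set $S=\{a:|\xi_s(a)|\le\eta^2\}$. On $S$, (7) gives $\xi_t=O(\eta^2)$ for every $t$. We have $V\le1$, $(1+\xi_t)^2\le4$ and $0\le\omega_t\le16$. Since $\frac12\log(1+\omega/4)\ge\omega/20$ on $[0,16]$, (5) yields
$$\tfrac12\log F_t\ge\xi_t-\bigl(\tfrac12+O(\eta^2)\bigr)\xi_t^2+\frac{\omega_t}{20}-O(\delta).$$
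So $H\ge e^{X-Y+Z}$ on $S$, where
$$X=\frac{\bar\xi}{\eta}=O(\eta),\qquad Y=\frac{(\frac12+O(\eta^2))\,\overline{\xi^2}+O(\delta)}{\eta}\ge0,\qquad Z=\frac{\bar\omega}{20\eta}\ge0 .$$
For small $\eta$,
$$e^{X-Y+Z}\ge e^X(1-Y+Z)\ge1+X+X^2/4-(1+O(\eta))Y+Z/2.$$
Thus, on $S$,
$$\eta(H-1)\ge\bar\xi+\frac{(\bar\xi)^2}{4\eta}-\bigl(\tfrac12+O(\eta)\bigr)\overline{\xi^2}+\frac{\bar\omega}{40}-O(\delta).$$
Outside $S$, the left side is at least $-1$ and the right side is $O_\eta(1)$. By (6), the complement of $S$ has $\pi$-probability $O_\eta(\delta)$. Integrating and using (8),
$$\mathbb E_\pi\bar\xi+\frac{\mathbb E_\pi(\bar\xi)^2}{4\eta}+\frac{\mathbb E_\pi\bar\omega}{40}\le\bigl(\tfrac12+O(\eta)\bigr)\mathbb E_\pi\overline{\xi^2}+O_\eta(\delta). \tag{9}$$

We evaluate these terms using (6) and (7). First, $\mathbb E_\pi\bar\xi=Q/V$. Next, apply
$$\alpha^2/2-\beta^2\le(\alpha+\beta)^2\le(1+\eta)\alpha^2+(1+1/\eta)\beta^2,$$
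with $\alpha$ the inner-product term of (7) or its average. This gives
$$\mathbb E_\pi(\bar\xi)^2\ge\frac2{V^2}h^\top\Gamma h-O(\delta+\eta^4Q),$$
$$\mathbb E_\pi\overline{\xi^2}\le\frac4{V^2}\bigl(\mathrm{tr}(\Gamma\Sigma)+h^\top\Gamma h\bigr)+O(\eta)Q+O_\eta(\delta).$$
Substitute into (9) and multiply by $V$. For $\eta\le1/8$ we obtain
$$Q+\frac{h^\top\Gamma h}{4\eta}+\frac{\tau}{40}\mathbb E_\pi\bar\omega\le\frac2V\mathrm{tr}(\Gamma\Sigma)+O(\eta)Q+O_\eta(\delta). \tag{10}$$

If instead $T<1/\eta$, then (2) gives $D(s,t)^2=O_\eta(\delta)$ for all $t\in[s,m]$. This proves the lemma for such $s$. It also gives (10) without the $\bar\omega$ term, which is all that Part 2 uses.

**Part 2: the midpoints.** Let $Q^*=\max_sQ_s$. We write $\mathcal E$ for a bound of the form $O(\eta)Q^*+O_\eta(\delta)$, whose constants may change from line to line.

The right side of (10) is $O(Q^*)+O_\eta(\delta)$, so $h_s^\top\Gamma_sh_s\le\mathcal E$. Therefore, for every $s$,
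$$h_s^\top P_sh_s\le\mathcal E,\qquad \langle h_s,v_s\rangle^2\le\mathcal E .$$
As $v_s$ is within $\eta^2$ of $\pm v_t$, we also have $\langle h_t,v_s\rangle^2\le\mathcal E$ for all $s$ and $t$.

We have $\Sigma_m=0$. For $T\ge2$, the usual update formula for a sample covariance reads
$$T\,\Sigma_s=(T-1)\,\Sigma_{s+1}+\frac T{T-1}h_sh_s^\top. \tag{11}$$
Summing it gives $\Sigma_s\preceq2\,\overline{h_th_t^\top}$, and hence $v_s^\top\Sigma_sv_s\le\mathcal E$. Inequality (10) now implies
$$\|h_s\|^2+\mathrm{tr}\,\Sigma_s\le2\,\mathrm{tr}(P_s\Sigma_s)+\mathcal E. \tag{12}$$

Let $\sigma$ be the largest eigenvalue of any $\Sigma_s$. By (12), $Q^*\le2\sigma+\mathcal E$. We claim that $\sigma=O(\mathcal E)$.

Suppose $\sigma>0$. Take an $s$ attaining it, with unit eigenvector $u$. By (11) and the maximality of $\sigma$,
$$\langle h,u\rangle^2\ge\sigma/2.$$
We have $\mathrm{tr}(P\Sigma)\le\sigma$. Since $\Sigma\succeq\sigma uu^\top$ and $P\preceq I$, we also have $\mathrm{tr}((I-P)\Sigma)\ge\sigma(1-u^\top Pu)$. So (12) gives
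$$\|h\|^2\le\sigma\,u^\top Pu+\mathcal E .$$
Put $y=\|h\|^2/\sigma\ge1/2$. Split $u$ into components orthogonal and parallel to $h$. The orthogonal one has squared norm at most $1-1/(2y)$. Using $h^\top Ph\le\mathcal E$ for the parallel one,
$$\sqrt{u^\top Pu}\le\sqrt{1-1/(2y)}+\sqrt{2\mathcal E/\sigma}.$$
The last two displays imply
$$\sqrt2\le y+\frac1{2y}\le1+O\Bigl(\sqrt{\mathcal E/\sigma}+\mathcal E/\sigma\Bigr),$$
which proves the claim.

It follows that $Q^*\le O(\eta)Q^*+O_\eta(\delta)$. Fix $\eta$ so that the coefficient of $Q^*$ on the right is at most $1/2$. Then $Q^*=O(\delta)$.

**Part 3: the half-differences.** Let $T\ge1/\eta$. By (10), we now have $\mathbb E_\pi\bar\omega=O(\delta)$. The function
$$\omega_t=4\bigl(\|a-z_t\|^2\|v_t\|^2-\langle a-z_t,v_t\rangle^2\bigr)$$
is a positive semidefinite quadratic form in $a-z_t$. Let $e$ be a unit top eigenvector of $\Gamma$. The other eigenvalues are at most $\mathrm{tr}\,\Gamma/2$, and $\mathrm{tr}\,\Gamma\ge\tau$. Hence
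$$\mathbb E_\pi\omega_t\ge4\,v_t^\top\bigl((\mathrm{tr}\,\Gamma)I-\Gamma\bigr)v_t\ge2\tau\,\mathrm{dist}(v_t,\mathbb Re)^2 .$$
So $\mathrm{dist}(v_t,\mathbb Re)^2$ has average $O(\delta)$. By (6), it is also $O(\delta)$ for $t=s$.

Each $v_t$ is within $\sqrt2\,\mathrm{dist}(v_t,\mathbb Re)$ of one of the points $\pm\|v_t\|e$. By (2),
$$(\|v_t\|-\|v_s\|)^2\le\bigl|\|v_t\|^2-\|v_s\|^2\bigr|=O(\delta).$$
Therefore $\min_\pm\|v_s\pm v_t\|^2$ has average $O(\delta)$. Together with $Q=O(\delta)$, this proves the lemma. ∎

### A.3 Lemma 4

The function $\varphi(t)=\log(1+\rho^2-2\rho t)$ has $\varphi'''\le0$ on $[-1,1]$. Let $\psi$ be the quadratic that agrees with $\varphi$ at $1$ and is tangent to it at $-\theta$. The interpolation error is $\varphi'''(\zeta)(t+\theta)^2(t-1)/6$ for some $\zeta\in[-1,1]$. Hence $\varphi\ge\psi$ on $[-1,1]$.

The distribution with mass $\theta/(1+\theta)$ at $1$ and mass $1/(1+\theta)$ at $-\theta$ has the same first two moments as $t$. Therefore
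$$\mathbb E\varphi\ge\mathbb E\psi=\frac{\theta\,\varphi(1)+\varphi(-\theta)}{1+\theta}.$$
By concavity, $\varphi(-\theta)\ge\theta\varphi(-1)+(1-\theta)\varphi(0)$. The claim follows from $\varphi(1)+\varphi(-1)=2\log(1-\rho^2)$ and $\varphi(0)=\log(1+\rho^2)$. ∎

### A.4 Lemma 5

Since the aspects lie in the open cube, every document has positive similarity to every aspect. As $\mathbb E_\mu w_j>0$, the function $U_j$ is strictly concave, and
$$U_l(z)<U_j(z)\qquad\text{for all } l>j \text{ and all } z. \tag{13}$$

Suppose a publisher at position $j$ or below switches to a document $z$ that strictly outscores, at step $j$, all other documents at those positions. The ranking proceeds as before until she is selected, which happens by step $j$. She therefore earns at least $U_j(z)$.

In particular, *if no lower document ties with $y_j$ at step $j$, then $y_j$ maximizes $U_j$*. Otherwise its owner would profit from a small move toward the maximizer.

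**Part (a).** Suppose $j<n$ and $y_j$ is not the peak.

If a lower document $y_l$ ties with $y_j$, then $y_l$ is not the peak either. There are then documents of strictly higher score arbitrarily close to $y_l$. Its owner can secure utilities approaching $U_j(y_l)$, which exceeds $U_l(y_l)$ by (13). This contradicts equilibrium.

So there is no tie, and $y_j$ maximizes $U_j$. There are documents of strictly higher score arbitrarily close to $y_j$. The publisher at position $j+1$ can use them to secure utilities approaching
$$U_j(y_j)\ge U_j(y_{j+1})>U_{j+1}(y_{j+1}),$$
which is again a contradiction.

**Part (b).** If $j=n$, there is no lower document. If $j<n$, then by part (a) only a copy of $y_j$ can tie with it. In both cases there is no tie, so $y_j$ maximizes $U_j$. ∎
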